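# Approximating the VC dimension below factor two is $\Sigma_3^p$-complete, even for conjunctions of implications

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schäfer proved that deciding the VC dimension of a concept class generated by a circuit is $\Sigma_3^p$-complete. Mossel and Umans extended this to approximation within every constant factor below 2. We show that both results hold when the circuit is a conjunction of implications between variables, or a monotone 2-CNF formula. For implications the factor is exact: at 2, and at every larger constant, the problem is **NP**-complete. We then classify conjunctions of constraints from any fixed finite set of relations over a finite domain, with constants allowed. Either every generated class has VC dimension at most one, or approximation within every constant factor below 2 is $\Sigma_3^p$-complete.

## 1 Introduction

The Vapnik-Červonenkis dimension of a concept class governs how many examples are needed to learn it [4]. A set of points is *shattered* if the concepts cut out all of its subsets, and the VC dimension is the largest size of a shattered set. The cost of computing it depends on how the class is written down.

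Schäfer [19] proposed to describe a class by a circuit $F(i,x)$ that tells whether the point $x$ belongs to the concept with index $i$. He showed that the decision problem is then $\Sigma_3^p$-complete, and that approximation within a polynomial factor is **NP**-hard. He asked whether constant factors are $\Sigma_3^p$-hard as well. Mossel and Umans [17] proved that every constant factor below 2 is $\Sigma_3^p$-hard, that factor 2 is in **AM**, and that polynomial factors are **AM**-hard.

The example that motivates this model needs very little of a circuit's power. Monotone monomials are generated by the formula $\bigwedge_j (i_j\to x_j)$. The $\Sigma_3^p$-hardness proofs, in contrast, have the generator evaluate an arbitrary Boolean formula. So it is natural to ask how weak the generator can be made before the hardness disappears.

We show that implications suffice. For conjunctions of implications, approximation within any constant factor below 2 is $\Sigma_3^p$-complete (Theorem 3.7), although quantified formulas of this kind can be evaluated in linear time [2]. All nonempty concepts in our hard instances are monomials. At factor 2 the problem falls two levels and becomes **NP**-complete (Theorem 2.4). For these generators, therefore, the factor cannot be improved unless $\mathbf{NP}=\Sigma_3^p$, and the **NP**-hardness of large factors cannot be raised to **AM**-hardness unless $\mathbf{AM}=\mathbf{NP}$.

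Among conjunctions of constraints, nothing weaker remains to be tried. For every finite set of relations over a finite domain, with constants allowed, either our reduction can be carried out or no generated class shatters two points (Theorem 4.2). The dividing line differs from the one for satisfiability. For instance, 1-in-3 constraints give a problem in **NP**.

The closest earlier work is [17], from which we take the idea of steering a list decoder by controlling slightly more than half of the bits of a string. Two new obstacles arise. The generator cannot run the decoder, so the shattered points must enforce its computation, even when almost half of the intended points are missing. The generator also cannot confine the shattered set to the intended points.

Other related work concerns different representations. The exact problem is $\Sigma_3^p$-complete for the paths of a graph [20]. For incidence matrices, see [18] on the exact problem and [15, 16] on approximation. Frankl, Gryaznov and Talebanfard [11] study the solution set of a 2-CNF formula as a set system on its variables, and ten Cate [21] bounds the VC dimension of entire fragments of propositional logic.

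## 2 Factors of two and above

We write $[n]$ for $\{1,\dots,n\}$. Logarithms are binary, and all small constants are taken to be rational.

**Definition 2.1** *A generator is a formula $F(i,x)$ whose variables are divided into index variables $i$ and point variables $x$. It generates the concepts $F_i=\{x: F(i,x)=1\}$, and $VC(F)$ is the VC dimension of this class. A Boolean generator is* implicative *if it is a conjunction of clauses $y\to z$, where $y$ and $z$ are variables. It is* bipartite *if it is the conjunction of the clauses $\neg y\vee\neg z$ over the edges $yz$ of a bipartite graph on its variables.*

The two colour classes of the graph need not be the index variables and the point variables. For $g\ge 1$ we consider the following promise problem.

$g$-GAP VC
*Instance:* A generator $F$ and a positive integer $k$, such that $VC(F)\ge k$ or $VC(F)<k/g$.
*Question:* Is $VC(F)\ge k$?

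A promise problem lies in a class if some language in the class separates its two cases. Hardness refers to deterministic polynomial-time many-one reductions. For $g=1$ we get the problem VC DIMENSION, which is in $\Sigma_3^p$ [19]. Hence so is every $g$-GAP VC.

Complementing a variable only renames indices or points. Complementing one colour class, or all variables, gives the following.

**Fact 2.2** *A bipartite generator can be turned in polynomial time into an implicative generator, and also into a monotone 2-CNF generator, with the same variables and the same VC dimension.*

We begin with the upper bound.

**Lemma 2.3** *For implicative generators, $2$-GAP VC is in* **NP**.

**Proof** Reject if $k$ exceeds the number of index variables. Otherwise let $d=\lceil k/2\rceil$. A certificate consists of points $x_1,\dots,x_d$ and indices $i_0,\dots,i_d$ such that $F(i_h,x_j)=0$ exactly when $h=j$. If $d\ge2$, we also require one of the following:

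- each pair $(i_j,x_j)$ violates an implication from an index variable to a point variable;
- each pair $(i_j,x_j)$ violates an implication from a point variable to an index variable.

For $d=1$ a certificate exists exactly when $VC(F)\ge1$, so let $d\ge2$.

Suppose $x_1,\dots,x_k$ are shattered. Choose $i_0$ accepting all of them, and $i_j$ accepting all but $x_j$. Both $i_j$ and $x_j$ occur in satisfying assignments, so a clause violated by $(i_j,x_j)$ has one variable of each kind. At least $d$ of these $k$ violated clauses have the same direction, which gives a certificate.

Conversely, take a certificate of the first kind. For nonempty $S\subseteq[d]$, let $i_S$ be the bitwise OR of the $i_h$ with $h\in S$. If $j\notin S$, then $(i_S,x_j)$ is an OR of satisfying assignments, so it satisfies $F$. If $j\in S$, the implication violated by $(i_j,x_j)$ is still violated. Together with $i_0$, these indices shatter $x_1,\dots,x_d$. For the second kind use AND. In both cases $VC(F)\ge k/2$. □

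The matching lower bound uses a graph product in the manner of Chalermsook, Laekhanukit and Nanongkai [7].

**Theorem 2.4** *For implicative generators, $g$-GAP VC is* **NP**-*complete for every constant $g\ge2$. For every $\varepsilon\in(0,1)$ it remains* **NP**-*hard with $g=N^{1-\varepsilon}$, where $N$ is the number of variables.*

**Proof** Only hardness remains to be shown. Fix an integer $d>2/\varepsilon$. It is **NP**-hard to tell whether the independence number $\alpha$ of an $n$-vertex graph $(V,E)$ is at least $n^{1-1/d}$ or at most $n^{1/d}$ [23]. Form a bipartite generator $F$ with variables $i_u$ and $x_u$ for $u\in V^d$. Join $i_u$ to $x_v$ if $u=v$, or if $u_lv_l\in E$ for some $l$.

Then $VC(F)$ is the size of a largest induced matching in this graph. Indeed, the unit vectors at the point ends of an induced matching are shattered. Conversely, for each member of a shattered set take an index that rejects only this member, and a clause that the two violate. These clauses form an induced matching.

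The edges $i_ux_u$ with $u\in I^d$, for $I$ independent, form an induced matching. In any induced matching, the tuples $u$ of the edges $i_ux_u$ project to an independent set in each coordinate, so there are at most $\alpha^d$ such edges. To every other matching edge $i_ux_v$ assign a pair $(l,u_l)$ with $u_lv_l\in E$. No two edges receive the same pair, because the matching is induced. Therefore
$$\alpha^d\le VC(F)\le\alpha^d+dn.$$
So $VC(F)$ is at least $n^{d-1}$ or at most $(d+1)n$. Since $N=2n^d$, the ratio exceeds $N^{1-\varepsilon}$ for large $n$. Now apply Fact 2.2. □

## 3 Factors below two

We reduce from the $\Sigma_3^p$-complete problem of evaluating
$$\Psi=(\exists a)(\forall b)(\exists c)\,\Phi(a,b,c),\qquad a,b,c\in\{0,1\}^\kappa .$$
We first turn $\Psi$ into a system of binary constraints that tolerates the loss of a few variables. We then express that system by a bipartite generator.

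Three known results are needed. The first is the existence of PCPs of proximity [3, 8, 9], with each test of the verifier written as a bounded number of clauses.

**Fact 3.1** *For every $\beta\in(0,1)$ there are $\delta>0$ and a polynomial-time algorithm that maps a circuit $D(y)$ to a 3-CNF formula $\psi(y,\pi)$ with the following properties. If $D$ accepts $y$, then $\psi(y,\pi)$ holds for some $\pi$. If $(y,\pi)$ violates at most a $\delta$ fraction of the clauses, then $D$ accepts some string that differs from $y$ in at most a $\beta$ fraction of the positions.*

The second follows by taking balls of constant radius in explicit expanders of constant degree (see [8]).

**Fact 3.2** *For all $\gamma,\delta>0$ there is a constant $d$ with the following property. In time polynomial in $m$ one can compute sets $\Delta(v)\subseteq[m]$, for $v\in[m]$, with $v\in\Delta(v)$ and $|\Delta(v)|\le d$, such that $\bigl|\bigcup_{v\in S}\Delta(v)\bigr|\ge(1-\delta/2)m$ whenever $|S|\ge\gamma m$.*

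The third is due to Guruswami and Sudan [13].

**Fact 3.3** *Given a prime $Q$ and a set of $n$ points in $\mathbb F_Q^2$, one can list, in time polynomial in $Q$ and $\kappa$, all polynomials of degree at most $\kappa$ whose graphs contain more than $\sqrt{\kappa n}$ of the points.*

The next lemma is a standard concatenation (compare [12]). We prove it to fix the order in which the constants are chosen.

**Lemma 3.4** *For all $\eta\in(0,1)$ and $\ell\ge1$, and every sufficiently large fixed alphabet $A$, there is a polynomial-time encoding $E:\{0,1\}^\kappa\to A^r$ with two properties.*

1. *The encodings of distinct strings agree in at most $\eta r$ positions.*
2. *Given $Y_1,\dots,Y_r\subseteq A$ of size at most $\ell$, one can compute in polynomial time the set $\mathrm{List}(Y)$ of all $b$ such that $E(b)_j\in Y_j$ for at least $\eta r$ positions $j$.*

**Proof** Put $L=\lceil2(\ell+1)/\eta\rceil$ and $\mu=1/L^2$, and assume $|A|\ge4^{1/\mu}$. Choose a prime $Q=O(\kappa)$ with $Q>4\kappa L/\eta^2$, and let $r_0=\lceil\log Q\rceil$.

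The fraction of words in $A^{r_0}$ that agree with a given word in more than $\mu r_0$ positions is at most $2^{r_0}|A|^{-\mu r_0}\le1/Q$. So a greedy search finds, in polynomial time, one word for each element of $\mathbb F_Q$, with pairwise agreement at most $\mu r_0$. Let $f_b$ be the polynomial with coefficient vector $b$. Define $E(b)$ as the concatenation of the words for $f_b(z)$, $z\in\mathbb F_Q$. Two encodings agree in at most a fraction $\kappa/Q+\mu\le\eta$ of the positions.

Call a field element *plausible at $z$* if its word agrees with the lists of segment $z$ in at least $\eta r_0/2$ positions. The segment has at most $\ell r_0$ pairs of a position and a symbol listed there. If $L$ elements were plausible, their words would occupy at least
$$L\eta r_0/2-\tbinom L2\mu r_0>\ell r_0$$
of these pairs. So fewer than $L$ elements are plausible at each $z$. If $b\in\mathrm{List}(Y)$, then $f_b(z)$ is plausible for at least $\eta Q/2>\sqrt{\kappa LQ}$ values of $z$. Fact 3.3 finds all such polynomials, and we test each of them. □

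Fix $\varepsilon\in(0,1)$, and let $t$ be a power of two. We index the bits of a string $s\in\{0,1\}^t$ by $\mathbb F_2^{\log t}$, and let $A$ be the set of nonzero vectors of this space. Call $\sigma\in A$ *heavy* in $s$ if
$$\Bigl|\sum_z s[z]\,(-1)^{\sigma\cdot z}\Bigr|\ge\varepsilon t .$$
By Parseval's identity a string has at most $1/\varepsilon^2$ heavy symbols, however large $t$ is. The two constant strings have none.

A *system of width $t$* consists of $m$ *cells*, each with an explicitly listed set of *values*, and a symmetric compatibility relation between values of distinct cells. Every value has a *label* in $A$ and a *display* in $\{0,1\}^t$. A *partial solution* gives pairwise compatible values to some of the cells. A *solution* does so for all cells.

The labels will carry $a$, and the heavy symbols of the displays will carry $b$. We do not give the displays to a PCP as input, since it would then need more cells than there are. The PCP reads only short lists of frequently heavy symbols. A limited supply of tickets ensures that no frequent symbol is left off a list.

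**Lemma 3.5** *For every $\varepsilon\in(0,1)$ there are constants $t\ge2/\varepsilon^2$ and $\delta>0$, and a polynomial-time map from formulas $\Psi$ to systems of width $t$ with an even number $m$ of cells, such that the following hold.*

1. *If $\Psi$ is true, there are labels $(\alpha_v)$ such that, for every choice of displays $(s_v)$, some solution has these labels and displays.*
2. *If $\Psi$ is false, then for every set $G$ of at least $\varepsilon m$ cells and all labels $(\alpha_v)_{v\in G}$ there are symbols $(\sigma_v)_{v\in G}$ in $A$ with the following property. No partial solution on a set $W$ of at least $(1-\delta)m$ cells gives every $v\in G\cap W$ the label $\alpha_v$ and a display in which $\sigma_v$ is heavy.*

**Proof** Let $\eta=\varepsilon/6$ and $\ell=\lceil1/(\eta\varepsilon^2)\rceil$. Choose $t\ge2/\varepsilon^2$ so large that Lemma 3.4 applies to $A$.

A *record* is a pair $(\alpha,Y)$ with $\alpha\in A$, $Y\subseteq A$ and $|Y|\le\ell$. It is written with a constant number $\lambda$ of bits. A sequence of $r$ records is *certified for $a$* if its first components spell $E(a)$, and its second components $Y_1,\dots,Y_r$ satisfy
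$$(\forall b\in\mathrm{List}(Y))(\exists c)\,\Phi(a,b,c).$$
By Lemma 3.4 this can be checked in polynomial time from a witness of polynomial length $p$, consisting of $a$ and the strings $c$.

Let $D$ be a circuit that reads $p$ copies of every record, followed by a witness. It accepts if the copies agree and the witness is valid. Its input has at most $2\lambda pr$ bits, and changing one record in all copies changes at least $p$ of them. Apply Fact 3.1 with $\beta=\eta/(2\lambda)$, and then identify the variables of corresponding copies. We get a 3-CNF formula $\psi$ with $M$ clauses such that:

- every certified sequence extends to a satisfying assignment;
- every assignment that violates at most $\delta M$ clauses agrees with some certified sequence on all but at most $\eta r$ records.

We may assume $\delta\le\eta$. By repeating each clause twice, we may also assume that $M$ is even.

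The cells are the pairs $(j,h)\in[r]\times[M]$, and we call $j$ the *row* of the cell. A value of $(j,h)$ consists of:

- an assignment to the variables of record $j$ and of clause $h$, which encodes a record $(\alpha,Y)$ and satisfies the clause;
- a display $s$;
- for each symbol that is heavy in $s$ and is not in $Y$, a *ticket* from $\{1,\dots,\lfloor\eta M\rfloor\}$.

The label of this value is $\alpha$. Two values are compatible if their assignments agree on common variables and, in case they belong to the same row, they do not hold the same ticket for the same symbol. A cell has $O(M^{1/\varepsilon^2})$ values, so the construction takes polynomial time.

Suppose $\Psi$ is true, with witness $a$, and put $\alpha_{(j,h)}=E(a)_j$. Given the displays, let $Y_j$ consist of the symbols that are heavy in more than $\eta M$ displays of row $j$. Then $|Y_j|\le\ell$. The records $(E(a)_j,Y_j)$ are certified, since every $b$ has a suitable $c$. Extend them to a satisfying assignment of $\psi$. Each symbol outside $Y_j$ needs at most $\lfloor\eta M\rfloor$ tickets in row $j$, so the tickets can be chosen distinct. This proves (1).

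Now suppose $\Psi$ is false, and fix $G$ and its labels. Say that $a$ *fits* if $\alpha_{(j,h)}=E(a)_j$ for all but at most $2\eta m$ cells of $G$. The encodings of two fitting strings agree in at least $(\varepsilon-4\eta)r>\eta r$ positions. So at most one string fits. If $a$ fits, choose $b$ such that $\Phi(a,b,c)$ fails for all $c$, and put $\sigma_{(j,h)}=E(b)_j$. If no string fits, choose the symbols arbitrarily.

Assume that there is a partial solution of the kind excluded in (2). Merge its assignments and give the remaining variables arbitrary values. Clause $h$ can be violated only if all $r$ cells $(j,h)$ lie outside $W$. So at most $\delta M$ clauses are violated. Hence the assignment agrees, in all but $\eta r$ rows, with a sequence $(E(a')_j,Y'_j)$ that is certified for some $a'$.

Let $W'$ consist of the cells of $W$ in the rows of agreement. At most $2\eta m$ cells lie outside $W'$, so $a'$ fits and $a'=a$. Moreover $|G\cap W'|\ge4\eta m$. If $E(b)_j\notin Y'_j$, then the cells of $G\cap W'$ in row $j$ hold distinct tickets for $E(b)_j$, so there are at most $\eta M$ of them. It follows that $E(b)_j\in Y'_j$ for at least $3\eta r$ rows. Thus $b\in\mathrm{List}(Y')$, and $\Phi(a,b,c)$ holds for some $c$. This contradicts the choice of $b$. □

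The intended points of our generator will be unit vectors, but a shattered set may use arbitrary vectors. The next lemma shows that such a set still controls more coordinates than it leaves free. An element is *private* to a member of a family of sets if it lies in that member and in no other.

**Lemma 3.6** *Let $0<\theta\le1$ and $\theta^2n\ge20$. Let $P$ be the disjoint union of sets $P_L$ and $P_R$ of size $n/2$. Suppose that each of $x_1,\dots,x_k\subseteq P$ has a private element, and that $k\ge(1/2+\theta)n$. Then there is a partition $P=T\cup Z\cup U$ with $|T|-|U|\ge\theta n$ and the following property.*

*For every $B\subseteq T$ there is $S\subseteq[k]$ such that each $H\subseteq P$ with $\{j:H\cap x_j\ne\emptyset\}=S$ satisfies*
$$H\cap T=B,\qquad H\cap Z=\emptyset,\qquad |H\cap P_L|,\ |H\cap P_R|\ge\theta^2n/40 .$$

**Proof** Give each element of $\bigcup_jx_j$ an *owner*, which is a number $j$ such that $x_j$ contains it. If the element lies in several of the sets, call it *shared* and give it a second such number as its *deputy*. Every $j$ owns its private elements. The *load* of $j$ is the number of elements of which it is owner or deputy. The loads sum to at most $2n$. Call two numbers adjacent if they are the owner and the deputy of one element.

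At most $n/2$ numbers have a private element in $P_R$. So at least $\theta n$ numbers have all their private elements in $P_L$. At least $\theta n/2$ of these have load at most $K=4/\theta$. Call them left candidates, and define right candidates symmetrically. Put
$$u=\Bigl\lfloor\frac{\theta n}{4(K+1)}\Bigr\rfloor\ge\Bigl\lfloor\frac{\theta^2n}{20}\Bigr\rfloor\ge\frac{\theta^2n}{40}.$$
Greedily choose a set $J$ of $u$ left and $u$ right candidates, no two of them adjacent. This is possible because each choice excludes at most $K+1$ numbers, and $2u(K+1)\le\theta n/2$. Let $J^+$ be $J$ together with its neighbours. Then $|J^+|\le\theta n/2$, and the members of $J$ own at most $\theta n/2$ elements.

Let $T$ consist of the elements whose owner lies outside $J^+$ and owns nothing else. These elements are private. Let $Z$ consist of all other elements that have an owner outside $J$. The remaining set $U$ consists of the elements that are unowned or are owned by a member of $J$.

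Suppose $n_0$ elements are unowned and $k_1$ numbers own exactly one element. Then $n-n_0\ge k_1+2(k-k_1)$. Consequently
$$|T|-|U|\ge k_1-n_0-\theta n\ge2k-n-\theta n\ge\theta n .$$

Given $B$, let $S$ consist of $J$ and the owners of the elements of $B$. Let $H$ be as in the statement. The owner of an element of $Z$ or of $T\setminus B$ is not in $S$, so $H$ avoids these elements. A shared element outside $Z$ has its owner in $J$. Its deputy then lies in $J^+\setminus J$, and hence outside $S$. So $H$ contains no shared element.

Therefore $H$ contains a private element of $x_j$ for every $j\in S$. For the owners of $B$ this gives $B\subseteq H$. For the members of $J$ it gives $u$ elements of $H$ on each side. □

We can now prove the main result.

**Theorem 3.7** *For every constant $g$ with $1\le g<2$, the problem $g$-GAP VC is $\Sigma_3^p$-complete for bipartite generators, for implicative generators, and for monotone 2-CNF generators.*

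**Proof** By Fact 2.2 it suffices to prove hardness for bipartite generators. Choose $\varepsilon>0$ with $1/2+6\varepsilon\le1/g$, and put $\theta=4\varepsilon$ and $\gamma=\theta^2/40$. Given $\Psi$, construct the system of Lemma 3.5 and let $n=mt$. Divide the cells arbitrarily into $m/2$ *left* and $m/2$ *right* cells. Take sets $\Delta(v)$ of cells from Fact 3.2, for $\gamma$ and the constant $\delta$ of Lemma 3.5.

For each cell $v$, the generator $F$ has an index variable $(v,\tau)$ for every partial solution $\tau$ with domain $\Delta(v)$. It also has a point variable $(v,z,\alpha)$ for every display position $z$ and every label $\alpha$. There are two kinds of edges.

- Join $(v,\tau)$ to $(v',\tau')$ if $v$ is left, $v'$ is right, and $\tau\cup\tau'$ is not a partial solution.
- Join $(v,\tau)$ to $(v,z,\alpha)$ if the label of $\tau(v)$ differs from $\alpha$, or the display of $\tau(v)$ has a 1 in position $z$.

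The first kind is a bipartite version of the consistency graphs of [1, 10]. The whole graph has polynomial size. It is bipartite, with one colour class formed by the index variables of left cells and the point variables of right cells.

We identify an assignment with the set of its true variables. An index $I$ that contains an edge generates the empty concept. An independent $I$ rejects a point exactly when the point contains a neighbour of $I$. We show that
$$\Psi\text{ is true}\ \Longrightarrow\ VC(F)\ge n,\qquad\qquad \Psi\text{ is true}\ \Longleftarrow\ VC(F)\ge(1/2+6\varepsilon)n .$$
Then $\Psi\mapsto(F,n)$ is the required reduction.

($\Rightarrow$) Take the labels of Lemma 3.5(1), and consider the $n$ points $\{(v,z,\alpha_v)\}$. Given displays $(s_v)$, let $\omega$ be a solution with these labels and displays. The variables $(v,\omega|_{\Delta(v)})$ form an independent index. It rejects $\{(v,z,\alpha_v)\}$ exactly when $s_v[z]=1$. So these points are shattered.

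($\Leftarrow$) Let $X$ be a shattered set of at least $(1/2+6\varepsilon)n$ points, and assume that $\Psi$ is false.

*Fixing the labels.* Call a cell *mixed* if two of its point variables with different labels occur in members of $X$. For each mixed cell choose two such variables, and for each of them a member of $X$ that contains it. Let $X_0$ be the set of chosen points. If no cell is mixed, let $X_0$ consist of one arbitrary member of $X$. Then $1\le|X_0|\le2m\le2\varepsilon n$.

Let $\mathcal I$ be the set of indices that accept all of $X_0$. These indices are independent, and they shatter $X\setminus X_0$. They contain no variable of a mixed cell, because such a variable is adjacent to one of the two variables chosen for that cell. So we may delete the variables of mixed cells from the points of $X\setminus X_0$ without changing how any index in $\mathcal I$ classifies them.

This leaves points $x_1,\dots,x_k$, with $k\ge(1/2+\theta)n$, that are shattered by $\mathcal I$. For suitable labels $\alpha_v$ they are all subsets of the $n$-element set $P$ of variables $(v,z,\alpha_v)$. Each $x_j$ has a private element, because some independent index rejects $x_j$ and accepts the others. Split $P$ into $P_L$ and $P_R$ according to the side of the cell. Since $\theta^2n\ge16\varepsilon^2t\ge20$, Lemma 3.6 gives sets $T$, $Z$ and $U$.

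*Choosing a pattern.* Let $T_v$ and $U_v$ be the sets of positions of cell $v$ that belong to $T$ and to $U$. Let $G$ be the set of cells with $|T_v|-|U_v|\ge2\varepsilon t$. These differences are at most $t$, and their average over all cells is at least $4\varepsilon t$. Hence $|G|\ge2\varepsilon m$. Take the symbols $\sigma_v$ that Lemma 3.5(2) provides for $G$ and the labels $\alpha_v$.

For $v\in G$ write $\chi_v(z)=(-1)^{\sigma_v\cdot z}$. There is a sign $\xi_v\in\{-1,1\}$ with
$$|\{z\in T_v:\chi_v(z)=\xi_v\}|-|\{z\in U_v:\chi_v(z)=-\xi_v\}|\ \ge\ \varepsilon t, \tag{$*$}$$
because the left-hand sides for the two signs add up to $|T_v|-|U_v|$. Let $B$ consist of the variables $(v,z,\alpha_v)\in T$ with $v\in G$ and $\chi_v(z)=\xi_v$. Take the set $S$ that Lemma 3.6 gives for $B$, and an index $I\in\mathcal I$ that rejects $x_j$ exactly when $j\in S$.

Let $H$ be the set of neighbours of $I$ in $P$, and let $H_v\in\{0,1\}^t$ be its characteristic string on cell $v$. We have $H\cap T=B$ and $H\cap Z=\emptyset$. So $(*)$ gives $\xi_v\sum_zH_v[z]\chi_v(z)\ge\varepsilon t$. That is, $\sigma_v$ is heavy in $H_v$ for every $v\in G$.

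*Reading off a partial solution.* Call a cell *active* if $I$ contains one of its index variables. Only active cells meet $H$, and $H$ has at least $\gamma n$ elements on each side. So there are at least $\gamma m$ active cells on each side. Let $W$ consist of the cells that lie both in $\Delta(v)$ for some active left $v$ and in $\Delta(v')$ for some active right $v'$. By Fact 3.2, $|W|\ge(1-\delta)m$.

Each $w\in W$ receives a value from a left member and from a right member of $I$. Since $I$ is independent, every left member agrees with every right member. So all members of $I$ that assign a value to $w$ assign the same value $\omega(w)$. For distinct $w,w'\in W$, take a left member covering $w$ and a right member covering $w'$. They are not adjacent, so $\omega(w)$ and $\omega(w')$ are compatible. Thus $\omega$ is a partial solution on $W$.

Finally let $v\in G\cap W$. The string $H_v$ has a heavy symbol, so it is not constant. In particular $v$ is active. Every $(v,\tau)\in I$ has $\tau(v)=\omega(v)$. If the label of $\omega(v)$ differed from $\alpha_v$, then $H_v$ would consist of ones. So the label is $\alpha_v$, and the display of $\omega(v)$ is $H_v$, in which $\sigma_v$ is heavy. This contradicts Lemma 3.5(2). □

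**Remark** A bipartite generator can be written as the single quadratic inequality $\sum yz\le0$, summed over its edges. So Theorem 3.7 also holds for generators given by one quadratic inequality in Boolean variables. One linear inequality generates a chain of concepts, which has VC dimension at most one.

## 4 Changing the constraints

Let $\Gamma$ be a finite set of relations on a finite domain $D$. A *$\Gamma$-formula* is a conjunction of atoms $R(y_1,\dots,y_r)$, where $R\in\Gamma$ and each argument is a variable or an element of $D$. Index and point variables now range over $D$. Writing the elements of $D$ in binary shows that VC DIMENSION stays in $\Sigma_3^p$.

**Definition 4.1** *A relation $R$ is* rectangular *if, for every division of its coordinates into two groups,*
$$(a,b),\ (a,b'),\ (a',b)\in R\quad\Longrightarrow\quad(a',b')\in R .$$

This is the parallelogram property of [14]. Bulatov and Dalmau [6] used failures of rectangularity to prove counting problems hard, and the first part of the next proof follows that idea.

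**Theorem 4.2** *Let $\Gamma$ be a finite set of relations on a finite domain, and let the generators be $\Gamma$-formulas, with constants allowed.*

1. *If some relation in $\Gamma$ is not rectangular, then $g$-GAP VC is $\Sigma_3^p$-complete for every constant $g$ with $1\le g<2$.*
2. *Otherwise every generator has VC dimension at most one. In this case VC DIMENSION is in* **P** *if satisfiability of $\Gamma$-formulas is in* **P**, *and it is* **NP**-*complete if not.*

**Proof** (1) View a relation that is not rectangular as $R\subseteq D^p\times D^q$, with $(a,b),(a,b'),(a',b)\in R$ and $(a',b')\notin R$. Call a subset of $D^p$ *definable* if it is an intersection of sets $R(\cdot,e)$ with $e\in D^q$, and likewise for subsets of $D^q$. Membership in a definable set is expressed by a $\Gamma$-formula.

Consider pairs $(A,B)$ of definable sets such that:

- some element of $A$ is related to all of $B$;
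- some element of $B$ is related to all of $A$;
- $A\times B\not\subseteq R$.

One such pair is $(R(\cdot,b),R(a,\cdot))$. Choose a pair with $|A|+|B|$ minimal. Give an element of either set type 0 if it is related to the whole other set, and type 1 otherwise. Both types occur in both sets.

We claim that no $e\in A$ and $f\in B$ of type 1 are related. If they were, $A\cap R(\cdot,f)$ would be a definable proper subset of $A$. It would contain $e$ and all elements of $A$ of type 0, so it could replace $A$. This contradicts minimality. Hence a pair in $A\times B$ lies in $R$ exactly when its types are not both 1.

Take the bipartite generator $F$ of Theorem 3.7. Replace each variable of one colour class by $p$ variables constrained to form a tuple in $A$. Replace each variable of the other class by $q$ variables constrained to form a tuple in $B$. New variables are index or point variables according to the variable they replace. Finally replace each clause by the corresponding atom $R$.

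The incidence matrix of the new class arises from that of $F$ by repeating rows and columns and adding zero rows and columns. Only the addition of the empty concept could affect the VC dimension. The argument for ($\Leftarrow$) uses only concepts that contain the nonempty set $X_0$, so both bounds in the proof of Theorem 3.7 remain valid.

(2) Apply rectangularity to each atom, with the positions of the index variables as one group. We find that $F(i,x)=F(i,x')=F(i',x)=1$ implies $F(i',x')=1$. So no pair $\{x,x'\}$ is shattered, and only the question $VC(F)\ge1$ remains. It is in **NP**.

The answer is positive exactly when $F$ has a satisfying assignment in which some atom can be falsified by changing only index variables. To test this, run through all atoms and all values of their point variables for which the atom can be false. Substitute these values in $F$ and test satisfiability. This takes polynomial time if satisfiability is in **P**.

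Otherwise satisfiability is **NP**-complete, by the dichotomy theorem of Bulatov [5] and Zhuk [22] applied to $\Gamma$ together with the singleton relations. Some $R\in\Gamma$ is then neither empty nor full. Given a $\Gamma$-formula, declare all its variables to be index variables. Add an atom $R$ on new index variables, and add one unused point variable. The result has VC dimension one exactly when the given formula is satisfiable. □

All three outcomes occur over the Boolean domain. The relation $y+z+w\equiv0\pmod 2$ gives a problem in **P**. The relation $y+z+w=1$ over the integers gives an **NP**-complete problem. The relation $y\le z$ gives a $\Sigma_3^p$-complete one. For no $\Gamma$ can part (1) be extended to $g=2$ unless $\Sigma_3^p=\mathbf{AM}$, since $2$-GAP VC is in **AM** for all circuits [17].

## 5 Further Research

Theorem 4.2 settles the constant factors below 2, and Theorem 2.4 settles the remaining ones for implications. Which other constraint languages have $2$-GAP VC in **NP**? The proof of Lemma 2.3 uses closure under both AND and OR, so it does not cover monotone 2-CNF formulas whose graph is not bipartite.

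Theorem 3.7 uses no constants, but Theorem 4.2 needs them to isolate the sets $A$ and $B$. We do not know the classification for formulas without constants.
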